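\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cat}{Cat}

\title[Wigner-type fluctuations of patterned and Gaussian matrices]
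{Necessary and sufficient conditions for Wigner-type fluctuations of time-dependent patterned and Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a normalized symmetric patterned matrix with no prescribed zeros, whose inputs are independent Ornstein--Uhlenbeck processes, each used boundedly often in a row. We prove that the Chebyshev polynomials asymptotically diagonalize the covariance of its even linear eigenvalue statistics, on their natural scale, if and only if $\Cov(\Tr X^2,\Tr X^8)/\Var(\Tr X^2)\to56$. In that case we compute the whole time-dependent covariance. The exponent $8$ cannot be lowered.

This is deduced from two criteria for real symmetric Gaussian matrices with arbitrary correlations, whose mean and matrix variance are bounded in norm. The first characterizes when the joint moments of independent copies follow the free model. If $\E X=0$ and $\E X^2=I$, it is the vanishing of a single moment of degree eight. The second assumes in addition that the covariance matrix of the entries is bounded in norm, and characterizes when only annular non-crossing pairings contribute to the nonlinear part of the fluctuations. It holds whenever that norm tends to zero.
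\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A patterned random matrix is built by placing independent inputs according to a deterministic rule. In the formulation of \cite{KMS24}, the rule consists of a symmetric link function $L_n:[N]^2\to\Z^d$ and a symmetric set $\Delta_n\subset[N]^2$, where $N=N(n)\to\infty$. Independent processes $x_a(t)$ then give the matrix process
\[
A_n(t)=\big(x_{L_n(i,j)}(t)\,\one_{\Delta_n}(i,j)\big)_{i,j=1}^N .
\]
We call the pattern \emph{full} if $\Delta_n=[N]^2$. Wigner, Toeplitz, Hankel and circulant matrices are full patterns, and they satisfy the following condition of Bose and Sen \cite{BS}.

\begin{assumption}\label{as:B}
There is $B<\infty$ such that, for every $n$, no value of $L_n$ occurs more than $B$ times in one row.
\end{assumption}

The \emph{linear eigenvalue statistic} (LES) of a symmetric matrix $X$ for a test function $f$ is $\Tr f(X)$. Kumar, Maurya and Saha studied the time-dependent LES
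\[
\kappa_p(t)=\frac1{\sqrt N}\Big[\Tr\Big(\frac{A_n(t)}{\sqrt N}\Big)^p-\E\Tr\Big(\frac{A_n(t)}{\sqrt N}\Big)^p\Big]
\]
for all patterns at once.

\begin{theorem}[\cite{KMS26}]\label{thm:KMS}
Let the inputs be Brownian motions or Ornstein--Uhlenbeck processes, and let Assumption \ref{as:B} hold. Suppose that the normalized circuit counts of all special partitions, as defined in \cite{KMS26}, converge, and that the limiting moments of $\kappa_p(1)$ determine a distribution. Then $\kappa_p(\cdot)$ converges in distribution to a continuous process.
\end{theorem}

This result does not say what kind of limit a given pattern produces. Moreover, the limit is zero when the fluctuations are of smaller order than $\sqrt N$, as they are for Wigner matrices. Yet the Wigner case has the simplest structure: traces of Chebyshev polynomials are asymptotically independent \cite{Joh}, and the $k$-th one evolves as an Ornstein--Uhlenbeck process of rate $k$ (see \cite{CD} for the Brownian form). We ask exactly which patterns share this structure.

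Several sufficient conditions are known. Schenker and Schulz-Baldes obtained the semicircle law \cite{SSB05} and the Chebyshev diagonalization \cite{SSB07} for dependent entries, the latter for dependence classes of sub-polynomial size. Covariance formulas are known for variance profiles \cite{AZ} and for block Gaussian matrices \cite{DMB}. Erd\H{o}s and Lee \cite{EL} treat correlated matrices, also on mesoscopic scales, under flatness and summability hypotheses. Several of these works allow non-Gaussian entries, which we do not. For general Gaussian matrices, Tropp \cite{Tropp} observed that noncommutativity suppresses crossing pairings. Bandeira, Boedihardjo and van Handel \cite{BBvH} then proved that such a matrix follows a free model if a parameter $v$, the square root of the norm of the covariance matrix of its entries, tends to zero. They call this \emph{intrinsic freeness}; see \cite{BKNPW} for a recent approach to the associated norm bounds. Their condition is not necessary. A full pattern with $O(N)$ inputs has $v\asymp1$. Its limiting spectral distribution need not be semicircular, as for Toeplitz and Hankel matrices \cite{BDJ}, but semicircular matrices with $O(N)$ inputs do exist \cite{BT}.

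In this article we give conditions that are both necessary and sufficient. For a full pattern satisfying Assumption \ref{as:B}, with Ornstein--Uhlenbeck inputs and $X=A_n(0)/\sqrt N$, Theorem \ref{thm:pattern} states that the covariance has the Wigner structure if and only if
\begin{equation}\label{eq:rho}
\rho_n:=\frac{\Cov(\Tr X^2,\Tr X^8)}{\Var(\Tr X^2)}\longrightarrow56 .
\end{equation}
Errors are measured against $\Var(\Tr X^2)$, which has order $1$ for Wigner matrices and order $N$ for Toeplitz matrices. For test functions that are not even, the part of the LES that is linear in the inputs is removed first. For full patterns obeying the semicircle law we also obtain the limit in Theorem \ref{thm:KMS} explicitly, with no determinacy hypothesis (Corollary \ref{cor:BM}).

Behind this lie two theorems on real symmetric Gaussian matrices with bounded mean and matrix variance. Theorem \ref{thm:first} characterizes intrinsic freeness, in the sense of joint moments of independent copies. Theorem \ref{thm:second} is its counterpart for fluctuations when $v$ is bounded. In particular, it gives an explicit covariance formula under the condition $v\to0$ of \cite{BBvH}, with no flatness or decay of correlations. In general both criteria consist of countably many conditions. If $\E X=0$ and $\E X^2=I$, they involve one and two moments respectively.

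The new step is to bound every crossing pairing by a few fixed ones, on the scale of the fluctuations. It uses the Cauchy--Schwarz inequality in the manner of the theory of quasirandom graphs \cite{CGW}; related configuration counts in Latin squares appear in \cite{GL}. Isolating a shortest crossing pair is a familiar device (see \cite{SSB05}), and the link between annular pairings and Chebyshev polynomials is explained in \cite{KuMS}.

\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:prelim} fixes notation and states the results. The two general theorems are proved in Sections \ref{sec:first} and \ref{sec:second}, and the results for patterns in Section \ref{sec:pattern}. Section \ref{sec:examples} contains examples, including one which shows that degree eight is needed.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Random processes}
All matrices are real. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\tr=N^{-1}\Tr$. Dependence on $n$ is usually suppressed.

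Let $g_a(t)$, $t\in\R$, be finitely many independent Ornstein--Uhlenbeck processes, centered and stationary with covariance $e^{-|t-s|}$. Then $\sqrt t\,g_a(\frac12\log t)$ are standard Brownian motions. For deterministic symmetric $N\times N$ matrices $\bar Y$ and $H_a$, put
\[
X(t)=\sum_a g_a(t)H_a,\qquad Y(t)=\bar Y+X(t),\qquad X=X(0),\quad Y=Y(0).
\]
Every real symmetric Gaussian matrix has the law of some such $Y$. After an orthogonal change of the $g_a$ we may assume that
\[
\Tr(H_aH_b)=\lambda_a\delta_{ab},\qquad\lambda_a>0 .
\]
Define
\begin{gather*}
\Phi(M)=\sum_aH_aMH_a,\qquad K=\sum_aH_a\otimes H_a,\\
\sigma^2=\Big\|\sum_aH_a^2\Big\|,\qquad v^2=\max_a\lambda_a,\qquad
S=\sum_a\lambda_a^2=\Tr K^2=\tfrac12\Var(\Tr X^2).
\end{gather*}
Here $v^2$ is the norm of the covariance matrix of the entries of $X$. The matrix $K$ represents $\Phi$ as an operator on the Hilbert space of matrices, so $\|\Phi\|_{\HS}^2=S$. We call the model \emph{isotropic} if $\bar Y=0$ and $\Phi(I)=I$.

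\begin{assumption}\label{as:G}
We have $S>0$ for all $n$, and $\sup_n(\|\bar Y\|+\sigma)<\infty$.
\end{assumption}

For a pattern with inputs $g_a(t)$ we take $X(t)=A_n(t)/\sqrt N$ and $\bar Y=0$. Then $\sqrt NH_a$ is the indicator matrix of the positions carrying the label $a$. If there are $m_a$ such positions, then $\lambda_a=m_a/N$. Assumption \ref{as:B} gives $v^2\le B$ and, by bounding row sums, $\sigma^2\le B$. For a full pattern, $1\le S\le BN$.

Let $J_k$ be the projection onto the $k$-th Wiener chaos. We study
\[
\LL_f(t)=(1-J_0-J_1)\Tr f(Y(t)).
\]
The removed linear term equals $\Tr(\E[f'(Y)]X(t))$. It is exactly Gaussian, and its variance can be much larger than $S$. If $\bar Y=0$ and $f$ is even, it vanishes and $\LL_f$ is just the centered LES.

Let $T_k(2\cos\theta)=2\cos k\theta$ and $\hat f_k=\pi^{-1}\int_0^\pi f(2\cos\theta)\cos k\theta\,d\theta$. Recall that
\begin{equation}\label{eq:cheb}
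x^p=\text{constant}+\sum_{k=1}^p\binom p{(p-k)/2}T_k(x).
\end{equation}
Binomial coefficients and Catalan numbers $\Cat_j$ with non-integer index are zero. Finally, put $d_1=1$, $d_2=2$ and $d_k=2k$ for $k\ge3$. This is the number of permutations of a $k$-cycle induced by rotations and reflections.

\subsection{Words and sentences}
Let $\MM$ be the smallest set of matrix sequences that contains $I$ and $\bar Y$ and is closed under products and under $\Phi$. If $\bar Y=0$, we omit it from the generators. The set $\MM$ is closed under transposition, and under Assumption \ref{as:G} each of its members is bounded in norm. In the isotropic case $\MM=\{I\}$.

\begin{definition}
A \emph{word} is a string $w=M_0a_1M_1\cdots a_rM_r$, $r\ge0$, of letters $a_i$ and decorations $M_i\in\MM$, in which every letter occurs once or twice. These letters are called \emph{open} and \emph{closed} respectively. Decorations equal to $I$ are not written. We put
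\[
H_w=\sum_{\text{closed letters}}M_0H_{a_1}M_1\cdots H_{a_r}M_r .
\]
This is a family of matrices indexed by the values of the open letters. For any family of matrices, $\|\cdot\|_2^2$ denotes the sum of the squared Frobenius norms of its members.
\end{definition}

\begin{definition}
A word is \emph{crossing} if some letter occurs exactly once between the two occurrences of a closed letter. Otherwise it is \emph{non-crossing}.
\end{definition}

Replacing a segment $aMa$ by the decoration $\Phi(M)$ changes neither $H_w$ nor the property of being crossing. We call this step a \emph{reduction}. Repeated reductions remove all closed letters from a non-crossing word.

\begin{definition}
A \emph{sentence} is a pair $(w_1,w_2)$ of words which have the same $k\ge2$ open letters and no other letter in common. Its value is
\[
\val(w_1,w_2)=\sum_{\text{open letters}}\Tr H_{w_1}\,\Tr H_{w_2}.
\]
Rotate each word so that it begins with an open letter. The sentence is \emph{annular} if both rotated words are non-crossing and the open letters occur in them in the same or in opposite cyclic orders.
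\end{definition}

The value is the covariance of the two traces obtained by substituting an independent copy of $X$ for each letter. Our criteria involve the quantities
\begin{equation}\label{eq:ab}
\alpha(M,M')=\sum_b\|\Phi(MH_bM')\|_2^2,\qquad
\beta(M)=\sum_{b,c}\|\Phi(MH_bH_cM^T)\|_2^2 .
\end{equation}
If $X_1,X_2,\dots$ are independent copies of $X$, then
\begin{equation}\label{eq:words}
\begin{aligned}
\alpha(I,I)&=\E\Tr(X_1X_2X_3X_2X_1X_3),\\
\beta(I)&=\E\Tr(X_1X_2X_3X_4X_2X_1X_4X_3).
\end{aligned}
\end{equation}

\subsection{Main results}
We begin with patterns.

\begin{theorem}\label{thm:pattern}
Consider full patterns satisfying Assumption \ref{as:B}, with inputs $g_a(t)$. The ratio $\rho_n$ in \eqref{eq:rho} is always at least $56$, and the following are equivalent.
\begin{enumerate}[(i)]
\item $\rho_n\to56$.
\item For all $k,l\ge2$ and all $s,t$,
\[
\Cov\big(\LL_{T_k}(s),\LL_{T_l}(t)\big)=\delta_{kl}\,d_k\,e^{-k|t-s|}\Tr K^k+o(S).
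\]
\end{enumerate}
Suppose that these hold, that $\max_am_a^2=o(\sum_am_a^2)$, and that $\gamma_k=\lim S^{-1}\Tr K^k$ exists for each $k\ge2$. Then for every $f\in C^2(\R)$ with polynomially bounded $f''$,
\begin{equation}\label{eq:limit}
S^{-1/2}\LL_f(t)\longrightarrow\sum_{k\ge2}\sqrt{d_k\gamma_k}\,\hat f_k\,\xi_k(t)
\end{equation}
in finite dimensional distributions. Here the $\xi_k$ are independent centered Gaussian processes with covariance $e^{-k|t-s|}$. For polynomial $f$, the convergence holds in $C[0,\infty)$.
\end{theorem}

The limits $\gamma_k$ always exist along a subsequence. The condition on $\max m_a$ is needed already for $\Tr X^2=\sum_a\lambda_ag_a^2$ to be asymptotically Gaussian.

We say that the \emph{semicircle law} holds if the expected spectral distribution of $X$ converges weakly to the standard semicircle distribution.

\begin{corollary}\label{cor:BM}
Consider full patterns satisfying Assumption \ref{as:B}.
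\begin{enumerate}[(a)]
\item If $\rho_n\to56$, the semicircle law holds. The converse is true if $\inf_nS/N>0$.
\item Suppose that the semicircle law holds and that $c_k=\lim N^{-1}\Tr K^k$ exists for $1\le k\le p$. Then, for standard Brownian inputs,
\[
\kappa_p(t)\longrightarrow\sum_{k=1}^p\binom p{(p-k)/2}\sqrt{d_kc_k}\;t^{(p-k)/2}\,W_k(t^k)
\]
in distribution in $C[0,\infty)$, where the $W_k$ are independent standard Brownian motions.
\end{enumerate}
\end{corollary}

We turn to general Gaussian matrices. As in \cite{BBvH}, put $X_i^{\free}=\sum_aH_a\otimes s_{a,i}$, where $(s_{a,i})$ is a free semicircular family with trace $\tau$.

\begin{theorem}\label{thm:first}
Under Assumption \ref{as:G} the following are equivalent.
\begin{enumerate}[(i)]
\item $\beta(M)=o(N)$ for every $M\in\MM$.
\item For every $m$ and every noncommutative polynomial $P$,
\[
\E\tr P(\bar Y,X_1,\dots,X_m)-(\tr\otimes\tau)P(\bar Y\otimes1,X_1^{\free},\dots,X_m^{\free})\to0 .
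\]
\end{enumerate}
In the isotropic case, every crossing word $w$ without open letters satisfies
\begin{equation}\label{eq:dominate}
|\tr H_w|^4\le\E\tr(X_1X_2X_3X_4X_2X_1X_4X_3).
\end{equation}
Hence, in that case, the expected joint moments of $X_1,X_2,\dots$ converge to those of a free semicircular family if and only if the right side of \eqref{eq:dominate} tends to zero.
\end{theorem}

Let $G_j=(\mathrm{id}\otimes\tau)(\bar Y\otimes1+X_1^{\free})^j$, and let $G(z)=\sum_{j\ge0}G_jz^{-j-1}$. This formal series solves the matrix Dyson equation $G^{-1}=z-\bar Y-\Phi(G)$. We write $[z^{-p}]$ for extraction of a coefficient.

\begin{theorem}\label{thm:second}
Suppose that Assumption \ref{as:G} holds and that $\sup_nv<\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\alpha(M,M')+\beta(M)=o(S)$ for all $M,M'\in\MM$.
\item Every sentence that is not annular has value $o(S)$.
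\end{enumerate}
They hold if $v\to0$. They imply that for all $p,q\ge1$ and all $s,t$,
\begin{multline}\label{eq:cov}
\Cov\big(\LL_{x^p}(s),\LL_{x^q}(t)\big)\\
=\sum_{k\ge2}\frac{pq\,d_k}{k^2}\,e^{-k|t-s|}\,[z^{-p}\zeta^{-q}]\Tr\big(K(G(z)\otimes G(\zeta))\big)^k+o(S).
\end{multline}
If in addition $v^4=o(S)$, the processes $S^{-1/2}\LL_{x^p}$ are tight in $C[0,\infty)$. Every subsequential joint limit is then centered Gaussian, and its covariance is the limit of $S^{-1}$ times \eqref{eq:cov}.
\end{theorem}

In the isotropic case, (i) says that the two moments \eqref{eq:words} are $o(S)$. Formula \eqref{eq:cov} applies to every pattern satisfying Assumption \ref{as:B} and $\max_am_a=o(N)$, with any non-empty $\Delta_n$.

Finally, lower degrees do not suffice in \eqref{eq:rho} or in \eqref{eq:dominate}.

\begin{proposition}\label{prop:sharp}
There are isotropic full patterns with $B=1$ and the following properties. The joint moments of $X_1,X_2,\dots$ of degree at most seven converge to their free values. The ratios $\Cov(\Tr X^2,\Tr X^p)/\Var(\Tr X^2)$ for $p=4,6$ converge to the Wigner values $4,15$. However, $\beta(I)\ge N/243$ and $\rho_n\not\to56$.
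\end{proposition}

\section{Proof of Theorem \ref{thm:first}: joint moments}\label{sec:first}

\subsection{Proof idea}
After reduction, a crossing word contains a segment $aMb\cdots a$ whose inner letters are distinct. We discard the rest of the word. In the squared norm of this segment, the two copies of $b$ enclose only the two copies of $a$. Summing over $b$ first, and applying the Cauchy--Schwarz inequality, produces $\beta$. The other factor is always $O(N)$, which suffices here. If the segment has a further inner letter, that factor is even $O(v^2S)$, and this is what gives access to the fluctuations.

From now on Assumption \ref{as:G} is in force. Constants $C$ may depend on the words involved and on the assumed bounds, but not on $n$.

\subsection{Norm estimates}
The block row and the block column with entries $H_a$ have norm $\sigma$. Hence, for matrices $Z,Z_a$ of any compatible size,
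\begin{equation}\label{eq:sigma}
\sum_a\|H_aZ\|_2^2\le\sigma^2\|Z\|_2^2,\qquad
\Big\|\sum_aH_aZ_a\Big\|_2^2\le\sigma^2\sum_a\|Z_a\|_2^2 .
\end{equation}
The same holds for multiplication on the right, and with $H_a\otimes I$ or $I\otimes H_a$ in place of $H_a$. In particular $\|K\|\le\sigma^2$. Since the $H_a$ are orthogonal,
\begin{equation}\label{eq:v}
\sum_a(\Tr H_aZ)^2\le v^2\|Z\|_2^2,\qquad
\Big\|\sum_ay_aH_a\Big\|_2^2\le v^2\sum_ay_a^2\quad(y_a\in\R).
\end{equation}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[(a)]
\item If $u$ is a contiguous subword of $w$, then $\|H_w\|_2\le C\|H_u\|_2$. Letters occurring once in $u$ count as open in $u$.
\item Let $u$ have at least one letter and no closed letter, and let $\Psi$ be a linear map on matrices. Then $\|\Psi(H_u)\|_2^2\le Cv^2\|\Psi\|_{\HS}^2$. If one letter is restricted to values $a$ with $\lambda_a\le\delta$, then $v^2$ may be replaced by $\delta$.
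\item Let $u,u'$ be words with a common letter, such that each letter occurs at most twice in total. Let $H_{u,u'}$ be $H_u\otimes H_{u'}$ summed over the common letters. Then $\|H_{u,u'}\|_2^2\le CS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $u$ to $w$ one symbol at a time. A decoration is a bounded matrix. A new letter is handled by the first inequality in \eqref{eq:sigma}, and the second occurrence of a letter by the second inequality.

(b) For a fixed matrix $Z$, rotate $\Tr(H_uZ^T)$ so that a chosen letter comes first. Apply \eqref{eq:v} to this letter and \eqref{eq:sigma} to the others. This gives $\sum(\Tr H_uZ^T)^2\le Cv^2\|Z\|_2^2$, with $\delta$ in place of $v^2$ if the chosen letter is restricted. Now sum over $Z=\Psi^*(E_{ij})$, where the $E_{ij}$ are the matrix units.

(c) One common letter by itself gives $K$, and $\|K\|_2^2=S$. Add the other symbols one at a time in the appropriate tensor factor, as in (a).
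\end{proof}

For a word $u$ without closed letters, put
\[
\Psi_u(Z)=\sum_{\text{letters of }u}H_uZH_u^T .
\]
This map is a composition of maps $Z\mapsto MZM^T$, one for each decoration, and of copies of $\Phi$, one for each letter. Therefore
\begin{equation}\label{eq:Psi}
\|\Psi_u(Z)\|_2\le C\|Z\|_2,\qquad\text{and}\qquad\|\Psi_u\|_{\HS}^2\le CS\ \text{ if $u$ has a letter.}
\end{equation}

\subsection{Crossing words}

\begin{proposition}\label{prop:cross}
For every crossing word $w$ there are $M,M'\in\MM$ such that
\begin{align}
\|H_w\|_2^2&\le C\sqrt{N\beta(M^T)},\label{eq:crossN}\\
\|H_w\|_2^2&\le C\Big(\alpha(M,M')+v\sqrt{S\beta(M^T)}\Big).\label{eq:crossS}
\end{align}
In the isotropic case, \eqref{eq:crossN} holds with $C=1$.
\end{proposition}

\begin{proof}
Reduce $w$ as far as possible. It is still crossing, so it has a closed letter. Choose a closed letter $a$ whose two occurrences are closest. There is at least one letter between them, and the letters between them are distinct. So $w$ contains a segment $aMb\,u\,a$, where $bu$ has no closed letter. By Lemma \ref{lem:basic}(a), $\|H_w\|_2^2\le CQ$, where
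\[
Q=\sum_{b,\ \text{letters of }u}\|\Phi(MH_bH_u)\|_2^2 .
\]
For any matrix $Z$ we have $\|\Phi(Z)\|_2^2=\sum_{a,c}\Tr(Z^TH_cH_aZH_aH_c)$. Insert $Z=MH_bH_u$, and sum first over $b$ and over the letters of $u$. We get
\[
Q=\sum_{a,c}\Tr\big[\Phi(M^TH_cH_aM)\,\Psi_u(H_aH_c)\big]
\le\beta(M^T)^{1/2}\Big(\sum_{a,c}\|\Psi_u(H_aH_c)\|_2^2\Big)^{1/2}.
\]
Since $\sum_{a,c}\|H_aH_c\|_2^2\le\sigma^4N$, the first bound in \eqref{eq:Psi} gives \eqref{eq:crossN}. In the isotropic case $\sigma=1$ and all decorations equal $I$, so every constant used so far is $1$.

If $u$ has a letter, the last sum is at most $Cv^2S$, by Lemma \ref{lem:basic}(b) and \eqref{eq:Psi}. If it has none, then $u$ is a decoration $M'$ and $Q=\alpha(M,M')$. This proves \eqref{eq:crossS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $P$ be a monomial. By Wick's formula, $\E\tr P$ is the sum of $\tr H_w$ over all pairings $w$ of equal variables in $P$. The free moment is the same sum restricted to non-crossing pairings. For a crossing pairing, \eqref{eq:crossN} gives
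\[
|\tr H_w|^4\le N^{-2}\|H_w\|_2^4\le C\beta(M^T)/N .
\]
This proves (i)$\Rightarrow$(ii) and \eqref{eq:dominate}.

Conversely, expand the square in \eqref{eq:ab}. Write each occurrence of $\Phi(Z)$, including those inside $M$, as $\E[X_iZX_i]$ with a fresh copy $X_i$. Then $\beta(M)/N=\E\tr P$ for a monomial $P$ in which each $X_i$ that appears does so exactly twice. The resulting pairing is crossing, so the free moment is zero. Thus (ii) implies (i).

In the isotropic case every non-crossing pairing has $H_w=I$. So the $X_i^{\free}$ form a free semicircular family, and the last assertion follows.
\end{proof}

\section{Proof of Theorem \ref{thm:second}: fluctuations}\label{sec:second}

In this section $v$ is bounded. Lemma \ref{lem:basic}(b) with $\Psi=\Phi$ gives
\[
\alpha(M,M')+\beta(M)\le Cv^2S .
\]
So condition (i) holds when $v\to0$.

\subsection{Non-annular sentences}
Let $w$ be a word that begins with an open letter and has $k$ open letters. We regard $f_w=\Tr H_w$ as a function of these $k$ letters, with Euclidean norm $|f_w|$.

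\begin{lemma}\label{lem:kernel}
If $k\ge2$, then $|f_w|^2\le CS$. If $k\ge1$, $w$ is crossing and condition (i) holds, then $|f_w|^2=o(S)$.
\end{lemma}

\begin{proof}
For $k\ge2$, write $w=u_1u_2$ with an open letter of $w$ in each part. Let $\tilde u_1\tilde u_2$ be a copy of $w$ with its closed letters renamed. Then
\[
|f_w|^2=\sum\Tr\big(H_{u_1,\tilde u_1}H_{u_2,\tilde u_2}\big)\le\|H_{u_1,\tilde u_1}\|_2\|H_{u_2,\tilde u_2}\|_2\le CS
\]
by Lemma \ref{lem:basic}(c). The sum runs over the letters joining the two parts.

If $w=aw'$ is crossing, then so is $w'$. By \eqref{eq:v} we have $|f_w|^2\le v^2\|H_{w'}\|_2^2$, and \eqref{eq:crossS} applies.
\end{proof}

\begin{lemma}\label{lem:order}
Let $(w_1,w_2)$ be a sentence without closed letters that is not annular. Then, for some $M\in\MM$,
\[
\val(w_1,w_2)^2\le C\,S\,v\sqrt{S\beta(M)} .
\]
\end{lemma}

\begin{proof}
The two cyclic orders define different cycle graphs on the letters. So there are letters $b,c$ which are cyclically adjacent in $w_2$ but not in $w_1$. After rotation,
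\[
w_1=b\,u\,c\,u_1,\qquad w_2=b\,M'c\,u_2,
\]
where both $u$ and $u_1$ contain letters. Summing over $b$, $c$ and the letters of $u_1$ gives
\[
\val(w_1,w_2)=\sum_{\text{letters of }u}\Tr\big[K(H_u\otimes M')K\,H_{u_1,u_2}\big].
\]
The words $u_1,u_2$ have a common letter. By Lemma \ref{lem:basic}(c), the square of the value is at most $CS$ times
\[
\|K(H_u\otimes M')K\|_2^2=\Tr\Big[K^2\sum_{a,e}\Psi_u(H_aH_e)\otimes M'H_aH_eM'^T\Big].
\]
Here $\|K^2\|_2\le\sigma^2\sqrt S$. By \eqref{eq:sigma} and \eqref{eq:v}, $\|\sum_{a,e}y_{ae}H_aH_e\|_2^2\le\sigma^2v^2\sum_{a,e}y_{ae}^2$. Apply this to each entry of the first tensor factor. The last display is then at most
\[
Cv\sqrt S\,\Big(\sum_{a,e}\|\Psi_u(H_aH_e)\|_2^2\Big)^{1/2}.
\]
Let $M$ be the last decoration of $u$. As $u$ has a letter, $\|\Psi_u(Z)\|_2\le C\|\Phi(MZM^T)\|_2$. So the sum is at most $C\beta(M)$.
\end{proof}

We can now prove (i)$\Rightarrow$(ii). Take a non-annular sentence and rotate its words to begin with open letters. If one of them is crossing, the value is at most $|f_{w_1}||f_{w_2}|=o(S)$ in absolute value, by Lemma \ref{lem:kernel}. Otherwise reductions remove all closed letters, and Lemma \ref{lem:order} applies.

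For the converse we use the weighted quantities
\[
\tilde\alpha(M,M')=\sum_b\lambda_b\|\Phi(MH_bM')\|_2^2,\qquad
\tilde\beta(M)=\sum_{b,c}\lambda_b\lambda_c\|\Phi(MH_bH_cM^T)\|_2^2 .
\]

\begin{lemma}\label{lem:weights}
If $\tilde\alpha(M,M')+\tilde\beta(M)=o(S)$, then $\alpha(M,M')+\beta(M)=o(S)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. By Lemma \ref{lem:basic}(b), the terms of \eqref{eq:ab} with $\lambda_b\le\delta$ or $\lambda_c\le\delta$ contribute at most $C\delta S$. The others contribute at most $\delta^{-1}\tilde\alpha+\delta^{-2}\tilde\beta$. Divide by $S$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

Since $\Tr H_bH_{b'}=\lambda_b\delta_{bb'}$, the sentences
\[
(bb',\ aMbM'a\,e\,M'^Tb'M^Te),\qquad(bb',\ aMb\,c\,M^Ta\,e\,Mc\,b'M^Te)
\]
have values $\tilde\alpha(M,M')$ and $\sum_{b,c}\lambda_b\|\Phi(MH_bH_cM^T)\|_2^2$. The second value is at least $v^{-2}\tilde\beta(M)$. Neither sentence is annular: once the second word is rotated to begin with $b$, the letter $b'$ lies between the two occurrences of $e$. Lemma \ref{lem:weights} now gives (ii)$\Rightarrow$(i).

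\subsection{Covariance}
For a function $f$ of $k$ labels, define the Wick polynomial
\[
I_k(f)(t)=\sum f(a_1,\dots,a_k)\,{:}g_{a_1}(t)\cdots g_{a_k}(t){:}\,.
\]
It lies in the $k$-th chaos, and
\begin{equation}\label{eq:isometry}
\E\big[I_k(f)(s)\,I_l(h)(t)\big]=\delta_{kl}\,e^{-k|t-s|}\sum_{\pi}\langle f,h\circ\pi\rangle,
\end{equation}
where $\pi$ runs over the permutations of the $k$ arguments.

By Wick's formula, $J_k\Tr Y^p$ is a sum of terms $I_k(f_w)$. There is one term for each way of marking some of the $p$ cyclic positions by $\bar Y$, leaving $k$ of the others open, and pairing the rest. By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:apriori}
\E\,\LL_{x^p}(t)^2\le CS,
\end{equation}
whether or not (i) holds.

Assume (i). Then the crossing terms are $o(\sqrt S)$ in $L^2$. In a non-crossing term, each gap between consecutive open letters is filled by a non-crossing word without open letters. The fillings of a gap of length $j$ add up to $G_j$. A term together with a distinguished open letter, for which there are $k$ choices, is the same thing as one of $p$ starting positions together with a list of $k$ fillings. Hence
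\begin{equation}\label{eq:chaos}
J_k\Tr Y^p=\frac pk\sum_{j_1+\dots+j_k=p-k}I_k\big(\Tr H_{a_1}G_{j_1}\cdots H_{a_k}G_{j_k}\big)+o(\sqrt S)\quad\text{in }L^2 .
\end{equation}

Insert this into \eqref{eq:isometry} for $k\ge2$. Each $G_j$ is a finite sum of members of $\MM$. So by (ii), a permutation that is neither a rotation nor a reflection contributes $o(S)$. The matrices $G_j$ are symmetric, so $\Tr H_{a_1}G(z)\cdots H_{a_k}G(z)$ is invariant under rotations and reflections of $(a_1,\dots,a_k)$. Each of these $d_k$ permutations therefore contributes
\[
\frac{pq}{k^2}\,e^{-k|t-s|}\,[z^{-p}\zeta^{-q}]\Tr\big(K(G(z)\otimes G(\zeta))\big)^k .
\]
This proves \eqref{eq:cov}.

\subsection{Finite dimensional convergence}\label{sec:fdd}
We use the fourth moment theorem of Nualart and Peccati and its vector form due to Peccati and Tudor.

\begin{lemma}[{\cite[Theorems 5.2.7 and 6.2.3]{NP}}]\label{lem:PT}
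Consider a sequence of random vectors of fixed length, each component of which lies in a Wiener chaos of fixed order. Suppose that the covariance matrices converge. Suppose also that for each component, of order $k$ and with symmetric kernel $f$, the contractions $f\otimes_rf$, $1\le r<k$, tend to zero in norm. Then the vectors converge to a centered Gaussian vector with the limiting covariance.
\end{lemma}

Let $f=\Tr H_{a_1}M_1\cdots H_{a_k}M_k$ with $M_i\in\MM$ and $k\ge2$. Split the arguments into two non-empty groups, called inputs and outputs, and view $f$ as a matrix. We claim that its operator norm is at most $Cv^2$.

Rotate so that $a_1$ is an input and $a_k$ is an output. Let $y$ be a unit vector indexed by the inputs. By \eqref{eq:v}, the family $\sum_{a_1}y_{a_1,\dots}H_{a_1}$ has norm at most $v$. Multiply it on the right by $M_1,H_{a_2},\dots,H_{a_{k-1}},M_{k-1}$ in turn, summing over each input letter when it is reached. By \eqref{eq:sigma}, this costs a bounded factor. The trace against $H_{a_k}M_k$ costs a factor $Cv$, by \eqref{eq:v}. This proves the claim.

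The claim passes to the symmetrization $h$ of the kernel in \eqref{eq:chaos}. A contraction $h\otimes_rh$ is the product of such a matrix with its transpose. Hence
\[
S^{-1}|h\otimes_rh|\le CS^{-1}v^2|h|\le Cv^2/\sqrt S ,
\]
which tends to zero if $v^4=o(S)$. Apply Lemma \ref{lem:PT} to the main terms in \eqref{eq:chaos}, divided by $\sqrt S$ and taken at finitely many times, along any subsequence on which their covariances converge. It follows that all subsequential limits are Gaussian with the stated covariance. The same argument applies if first chaos variables of bounded variance are added to the vector.

\subsection{Tightness}\label{sec:tight}
Put $F(t)=S^{-1/2}\LL_{x^p}(t)$. By \eqref{eq:isometry} and \eqref{eq:apriori}, $\E F(0)^2\le C$ and $\E(F(t)-F(s))^2\le C|t-s|$. The increment is a polynomial of degree at most $p$ in a Gaussian vector. Hypercontractivity \cite[Section 2.8]{NP} therefore gives
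\[
\E(F(t)-F(s))^4\le C|t-s|^2 .
\]
Kolmogorov's criterion yields tightness, and Theorem \ref{thm:second} is proved. \qed

\section{Proof of Theorem \ref{thm:pattern}: patterned matrices}\label{sec:pattern}

Here the pattern is full and satisfies Assumption \ref{as:B}. The matrices $H_a$ have non-negative entries, and the diagonal entries of $\Phi(I)$ equal $1$. So $D=\Phi(I)-I$ is symmetric with non-negative entries, and by induction $M\ge I$ entrywise for all $M\in\MM$. If $B=1$, then $D=0$. Define
\[
R=\sum_a\lambda_aH_a^2,\qquad
[Z]^2=\Tr(Z^TRZ)=\sum_a\lambda_a\|H_aZ\|_2^2=\|K(Z\otimes I)\|_2^2 .
\]
Then $\Tr R=S$, and $[\,\cdot\,]$ is a seminorm with $[ZZ']\le[Z]\,\|Z'\|$.

\subsection{Removing the decorations}

\begin{lemma}\label{lem:deco}
If $\|D\|_2^2=o(N)$, then $\|M-I\|_2^2=o(N)$ for all $M\in\MM$. If moreover $[D]^2=o(S)$, then $[M-I]^2=o(S)$ for all $M\in\MM$.
\end{lemma}

\begin{proof}
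We use induction on the construction of $M$, with the identities
\[
MM'-I=(M-I)M'+(M'-I),\qquad\Phi(M)-I=D+\Phi(M-I).
\]
The first assertion is then immediate. The second follows once we show that
\begin{equation}\label{eq:flat}
[\Phi(Z)]^2\le B^3\,\frac SN\,\|Z\|_2^2 .
\end{equation}
Write $\Phi(Z)$ as the block row $(H_aZ)_a$ times the block column $(H_a)_a$. This shows that $\Phi(Z)\Phi(Z)^T\le B\,\Phi(ZZ^T)$ as quadratic forms. Hence $[\Phi(Z)]^2\le B\|\Phi(R)\|\,\|Z\|_2^2$.

Let $\one$ be the all-ones vector. We have $H_a\one\le BN^{-1/2}\one$ entrywise, and $\sum_aH_a=N^{-1/2}\one\one^T$. Thus
\[
\Phi(R)\one\le\frac BN(\one^TR\one)\,\one,\qquad\one^TR\one\le B\sum_a\lambda_a\frac{m_a}N=BS .
\]
The norm of a symmetric matrix with non-negative entries is at most its largest row sum. So $\|\Phi(R)\|\le B^2S/N$, and \eqref{eq:flat} follows.
\end{proof}

\subsection{The equivalence}
Let $w$ be one of the $105$ pairings of eight positions, viewed as an undecorated word, and let $c$ be one of its four letters. Denote by $V(w,c)$ the sum defining $\Tr H_w$ with the extra weight $\lambda_c$. We have $\Tr X^2=\sum_a\lambda_ag_a^2$, and $\Cov(g_a^2,F)=\E[g_a\partial_aF]$ for polynomials $F$. The last expression is the derivative of $\E F$ under a dilation of $g_a$. So Wick's formula gives
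\[
\Cov(\Tr X^2,\Tr X^8)=2\sum_{w,c}V(w,c).
\]
There are $14$ non-crossing pairings, and $\Var(\Tr X^2)=2S$. Therefore
\begin{equation}\label{eq:excess}
(\rho_n-56)S=\sum_{w\text{ non-crossing}}\sum_c\big(V(w,c)-S\big)+\sum_{w\text{ crossing}}\sum_cV(w,c).
\end{equation}
For non-crossing $w$ there are $M,M'\in\MM$ such that
\begin{equation}\label{eq:ncterm}
V(w,c)-S=\sum_a\lambda_a\big(\Tr H_aMH_aM'-\Tr H_a^2\big),
\end{equation}
and each summand is non-negative. So every term of \eqref{eq:excess} is non-negative, and $\rho_n\ge56$.

\medskip
\noindent\textbf{Proof of (i)$\Rightarrow$(ii).} Every term of \eqref{eq:excess} is now $o(S)$. We use four of them. First,
\begin{align*}
V(ccaabbee,c)&=\Tr R\,\Phi(I)^3\ge S+[D]^2,\\
V(cceaabbe,c)&=\Tr R\,\Phi(\Phi(I)^2)\ge S+\Tr R\,\Phi(D^2)\ge S+\frac SN\|D\|_2^2 .
\end{align*}
In the last step we used that $\Phi(Z)_{ii}\ge\tr Z$ whenever $Z$ has non-negative entries. By Lemma \ref{lem:deco},
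\begin{equation}\label{eq:small}
\|M-I\|_2^2=o(N),\qquad[M-I]^2=o(S)\qquad(M\in\MM).
\end{equation}
Next, by the identities behind \eqref{eq:words},
\[
\tilde\alpha(I,I)\le V(abcbacee,c)=o(S),\qquad\tilde\beta(I)\le B\,V(abcebaec,c)=o(S).
\]
Write
\begin{align*}
MH_bM'&=H_b+(M-I)H_bM'+H_b(M'-I),\\
MH_bH_cM^T&=H_bH_c+(M-I)H_bH_cM^T+H_bH_c(M^T-I).
\end{align*}
The triangle inequality and \eqref{eq:sigma} give
\begin{align*}
\tilde\alpha(M,M')^{1/2}&\le\tilde\alpha(I,I)^{1/2}+C[M^T-I]+C[M'-I],\\
\tilde\beta(M)^{1/2}&\le\tilde\beta(I)^{1/2}+C[M^T-I].
\end{align*}
By \eqref{eq:small} and Lemma \ref{lem:weights}, condition (i) of Theorem \ref{thm:second} holds. So \eqref{eq:chaos} is available.

If $k\ge2$ and $Z_1,\dots,Z_k$ are bounded matrices, then
\[
\sum_{a_1,\dots,a_k}(\Tr H_{a_1}Z_1\cdots H_{a_k}Z_k)^2=\Tr\prod_{i=1}^kK(Z_i\otimes Z_i)\le C\,[Z_1]\sqrt S .
\]
The matrix $G_j$ is a sum of $\Cat_{j/2}$ members of $\MM$. By \eqref{eq:small}, the last bound and cyclicity, we may replace each $G_j$ in \eqref{eq:chaos} by $\Cat_{j/2}I$. The convolution formula for Catalan numbers reads
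\[
\frac pk\sum_{j_1+\dots+j_k=p-k}\ \prod_i\Cat_{j_i/2}=\binom p{(p-k)/2}.
\]
Put $\Xi_k=I_k(\Tr H_{a_1}\cdots H_{a_k})$. We have shown that
\[
\LL_{x^p}=\sum_{k=2}^p\binom p{(p-k)/2}\,\Xi_k+o(\sqrt S)\quad\text{in }L^2 .
\]
Comparing with \eqref{eq:cheb}, and using induction on $k$, we obtain $\LL_{T_k}=\Xi_k+o(\sqrt S)$ for $k\ge2$. Now (ii) follows from \eqref{eq:isometry} and Lemma \ref{lem:order}.

\medskip
\noindent\textbf{Proof of (ii)$\Rightarrow$(i).} We have $x^2=T_2+2$ and $x^8=T_8+8T_6+28T_4+56T_2+70$. These polynomials are even, so (ii) gives $\Cov(\Tr X^2,\Tr X^8)=56\cdot2S+o(S)$.

\subsection{The limiting process}
The hypothesis on $\max m_a$ says that $v^4=o(S)$. For polynomials, \eqref{eq:limit} thus follows from (ii) and Theorem \ref{thm:second}. To pass to general $f$, we show that
\begin{equation}\label{eq:approx}
|f''(x)|\le\varepsilon\cosh x\ \text{ for all }x
\end{equation}
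implies that both sides of \eqref{eq:limit} have $L^2$ norm at most $C\varepsilon$. This suffices. Indeed, by Bernstein's weighted approximation theorem, every continuous $h$ of polynomial growth can be approximated by polynomials in the norm $\sup|h|/\cosh$, and we apply this to $h=f''$.

\emph{The left side.} Let $F=\Tr f(X)$. The chaos expansion gives
\[
\E\LL_f^2\le\tfrac12\,\E\sum_{a,b}(\partial_a\partial_bF)^2 .
\]
We have $\partial_a\partial_bF=\Tr(H_a\mathcal DH_b)$. Here $\mathcal D$ is the self-adjoint map which, in an eigenbasis of $X$ with eigenvalues $x_i$, multiplies the $(i,j)$ entry by the divided difference of $f'$ at $x_i,x_j$. Under \eqref{eq:approx}, the square of this multiplier is at most $\varepsilon^2(\cosh2x_i+\cosh2x_j)$. The matrices $H_a/\sqrt{\lambda_a}$ are orthonormal, and $2\lambda_a\lambda_b\le\lambda_a^2+\lambda_b^2$. Hence
\[
\sum_{a,b}(\partial_a\partial_bF)^2\le\sum_a\lambda_a\|\mathcal DH_a\|_2^2\le2\varepsilon^2\Tr(R\cosh2X).
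\]
Applying \eqref{eq:sigma} repeatedly to a vector shows that $\|H_w\|\le B^j$ for each pairing $w$ of $2j$ positions. So $\|\E\cosh2X\|\le e^{2B}$, and $\E\LL_f^2\le e^{2B}\varepsilon^2S$.

\emph{The right side.} Let $\mu_i\in[-B,B]$ be the eigenvalues of $K$. The probability measures $S^{-1}\sum_i\mu_i^2\delta_{\mu_i}$ converge to a measure $\nu$ with $\gamma_k=\int x^{k-2}d\nu$. Since $\sum_a(H_a\otimes I\pm I\otimes H_a)^2$ is positive semidefinite,
\[
I\pm K\ge-\tfrac12(D\otimes I+I\otimes D)
\]
as quadratic forms. For any real polynomial $r$, it follows that
\[
\Tr\big[K^2r(K)^2(I\pm K)\big]\ge-C\sqrt S\,[D]=o(S).
\]
Thus $\int r(x)^2(1\pm x)\,d\nu\ge0$ for all $r$. So $\nu$ is supported in $[-1,1]$, and $\gamma_k\le1$. Also $\gamma_k\ge0$, because $\Tr K^k=\sum(\Tr H_{a_1}\cdots H_{a_k})^2$. Finally, $\sum_{k\ge2}k^2\hat f_k^2\le C\sup_{[-2,2]}|f''|^2$. This is Parseval's identity for the derivative of $f(2\cos\theta)$, after subtracting a linear function from $f$. The proof of Theorem \ref{thm:pattern} is complete. \qed

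\subsection{Brownian motion entries}

\begin{proof}[Proof of Corollary \ref{cor:BM}]
We first note that
\begin{equation}\label{eq:firstorder}
\|D\|_2^2+\beta(I)=o(N)\quad\Longrightarrow\quad\|\E X^j-\Cat_{j/2}I\|_2^2=o(N)\ \text{ for all }j .
\end{equation}
Indeed, Lemma \ref{lem:deco} handles the non-crossing pairings. It also gives
\[
\beta(M)^{1/2}\le\beta(I)^{1/2}+C\|M-I\|_2=o(\sqrt N),
\]
so \eqref{eq:crossN} handles the crossing ones.

(a) If $\rho_n\to56$, we saw that $\|D\|_2^2=o(N)$ and $\beta(I)=o(S)$. As $S\le BN$, the semicircle law follows from \eqref{eq:firstorder}.

Conversely, assume the semicircle law. The moments $\E\tr X^{2j}$ are bounded in $n$, so $\E\Tr X^8-14N=o(N)$. Bounding the weights in \eqref{eq:excess} and \eqref{eq:ncterm} by $B$ gives
\[
(\rho_n-56)S\le4B\,(\E\Tr X^8-14N)=o(N),
\]
and this proves (a).

(b) Each non-crossing pairing contributes at least $N$ to $\E\Tr X^8$, and $\Tr\Phi(I)^4\ge N+\|D\|_2^2$. Hence $\|D\|_2^2+\beta(I)\le\E\Tr X^8-14N=o(N)$. By \eqref{eq:firstorder} and \eqref{eq:v},
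\[
J_1\Tr X^p=p\Tr(\E[X^{p-1}]X)=\binom p{(p-1)/2}\Tr X+o(\sqrt N)\quad\text{in }L^2,
\]
and $\Var(\Tr X)=\Tr K$.

Let $p\ge2$, so that $S/N\to c_2$. If $c_2=0$, then $\LL_{x^p}=o(\sqrt N)$ by \eqref{eq:apriori}, and $c_k=0$ for $2\le k\le p$. If $c_2>0$, then $\rho_n\to56$ by (a), and $v^4=o(S)$. So Theorem \ref{thm:pattern}(ii) and Section \ref{sec:fdd} apply. In all cases, including $p=1$,
\[
N^{-1/2}\big(\Tr X(t)^p-\E\Tr X^p\big)\longrightarrow\sum_{k=1}^p\binom p{(p-k)/2}\sqrt{d_kc_k}\,\xi_k(t)
\]
in finite dimensional distributions on $\R$.

Now realize the Brownian matrix as $\sqrt t\,X(\frac12\log t)$. The process $t^{k/2}\xi_k(\frac12\log t)$ has covariance $\min(s,t)^k$, which identifies the limit. The $k$-th chaos component of $\kappa_p$ has covariance $(st)^{(p-k)/2}\min(s,t)^k$ times a bounded constant, and it vanishes unless $p-k$ is even. So $\E(\kappa_p(t)-\kappa_p(s))^2\le C_T|t-s|$ on $[0,T]$, and tightness follows as in Section \ref{sec:tight}.
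\end{proof}

\section{Proof of Proposition \ref{prop:sharp}: examples}\label{sec:examples}

\begin{example}
Take a Wigner pattern and put a single input on the whole diagonal. The semicircle law holds, $\Phi(I)=I$ and $S\le3$. The diagonal label contributes $\|\Phi(I/\sqrt N)\|_2^2=1$ to $\alpha(I,I)$. Since $\rho_n\to56$ would imply $\alpha(I,I)=o(S)$, we have $\rho_n\not\to56$. So the condition on $S$ in Corollary \ref{cor:BM}(a) cannot be dropped.
\end{example}

The remaining examples use the group $\mathfrak S$ of permutations of $[n]$. For $r\in\{1,2\}$, index the rows by disjoint copies $V_0,\dots,V_r$ of $\mathfrak S$. For $x\in V_0$, put
\[
L_n(x,y)=L_n(y,x)=\begin{cases}(1,xy^{-1})&\text{if }y\in V_1,\\ (2,x^{-1}y)&\text{if }y\in V_2.\end{cases}
\]
Call these labels \emph{heavy}, of type $1$ or $2$. Give every other unordered pair, including each diagonal position, its own \emph{light} label, and encode all labels by integers. Then $B=1$, the model is isotropic, $v\asymp1$ and $S\asymp N$.

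Light labels have $\lambda_a\le2/N$, so their part of $\Phi$ has squared Hilbert--Schmidt norm at most $2$. Let $u$ be a word with at least one letter and no closed letter. By Lemma \ref{lem:basic}(b), restricting all labels in $\Phi(H_u)$ to heavy ones changes this family by $O(1)$ in the norm $\|\cdot\|_2$.

For independent uniform $x,y\in\mathfrak S$, each of the events
\begin{equation}\label{eq:events}
x^2=1,\qquad xyx^{-1}=y,\qquad xyx^{-1}=y^{-1}
\end{equation}
has probability $o(1)$. The first has probability at most $2/n$. For the others, given $y$, the solutions $x$ form at most one coset of the centralizer of $y$. So their probability is at most the number of conjugacy classes divided by $n!$.

\begin{example}
Let $r=1$. With heavy labels, a walk along the word defining $\beta(I)$ closes only if two independent uniform permutations commute. So $\beta(I)=o(N)$, and $\alpha(I,I)=o(N)$ by \eqref{eq:crossN}. Theorem \ref{thm:second} applies and gives $\rho_n\to56$, although $v\not\to0$. For even $k$, the heavy labels alone give $\Tr K^k\ge2^{-k-1}N$. Thus every even Chebyshev mode is present on the scale $\sqrt N$.
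\end{example}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $r=2$. Up to rotations and reductions, a crossing pairing of at most six positions is $abab$, $abcabc$ or $abcacb$. Each has the form $a\,u\,a\,u'$, where $u$ and $u'$ contain every other letter once. Since $\|H_{u'}\|_2\le\sqrt N$, light labels contribute $O(\sqrt N)$ to the trace.

A closed walk with heavy labels alternates between $V_0$ and $V_1\cup V_2$. The two steps at a visit to $V_1$ or $V_2$ have the same type. In each of the three words, this forces all letters to have the same type. Up to inverting all letters or reversing the word, the walk then closes only if
\[
ab^{-1}ab^{-1}=1,\qquad ab^{-1}ca^{-1}bc^{-1}=1,\qquad ab^{-1}ca^{-1}cb^{-1}=1,
\]
respectively. These are the events \eqref{eq:events}, with $x=ab^{-1}$ in the first case and $x=ac^{-1}$, $y=cb^{-1}$ in the others. So all crossing pairings of at most six positions have trace $o(N)$, which proves the assertion about joint moments. The analogue of \eqref{eq:excess} for $p=4,6$ then shows that the ratio tends to $\frac p2\Cat_{p/2}$, that is, to $4$ and $15$.

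In the word $abcebaec$ defining $\beta(I)$, take $a,b$ of type $1$ and $c,e$ of type $2$. On $V_0$, the matrix $NH_aH_b$ is a left translation and $NH_cH_e$ is a right translation. They commute, and their inverses are $NH_bH_a$ and $NH_eH_c$. Each of the $(N/3)^4$ choices therefore contributes at least $N^{-4}\cdot N/3$, and $\beta(I)\ge N/243$. Since $\rho_n\to56$ would imply $\beta(I)=o(S)$, the proof is complete.
\end{proof}

\end{document}
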